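\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Lap}{\mathscr{L}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\pv}{\mathrm{p.v.}\!\int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{The optimal curvature bound for free moment maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we find the best curvature bound for the non-commutative Hessian manifold that Diez (2024) attaches to a centered free Gibbs measure on the line with a smooth uniformly convex potential. We show that the free moment map is smooth up to the edges of the support, and we prove an exact Bochner formula. It gives the conjectured inequality $\Gamma_2\geq\frac12\Gamma$. We then show that the constant $1/2$ is optimal and that Bakry's self-improvement fails: the best constant in the $L^p$ gradient commutation, over all such potentials, is $1/2$ for $2\leq p<\infty$ and $-\infty$ for $1\leq p<2$. For $p=1$, only semicircular laws have a finite constant. Finally, we prove the same optimal bound on $\Gamma_2$ in any number of variables, for a convex potential and a given moment map, when both are convergent power series and the moment map has a positive invertible Hessian.
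\end{abstract}
\maketitle

\section{Introduction}

Cordero-Erausquin and Klartag \cite{CK} proved that a centered probability measure $\mu$ on $\R^n$, not carried by a hyperplane, is the image of $e^{-\varphi}dx$ under $\nabla\varphi$ for some convex function $\varphi$, its \emph{moment map}. When $\mu$ is log-concave, a computation of Kolesnikov \cite{Ko} shows that $(\R^n,\Hess\varphi,e^{-\varphi}dx)$ has Bakry--\'Emery curvature at least $1/2$. The bound involves neither the dimension nor the modulus of convexity. It is closely tied to Klartag's estimates on $\varphi$ \cite{Kl} and to their use in Stein's method by Fathi \cite{Fa}.

\bigbreak
Free moment maps were constructed by Bahr and Boschert \cite{BB}. Diez \cite{D} attached to them a Laplacian, which is non-local, and two carr\'e du champ operators $\Gamma$ and $\Gamma_2$, whose values are functions of two variables. He conjectured that $\Gamma_2\geq\frac12\Gamma$ for centered free Gibbs measures with a smooth uniformly convex potential \cite[Conjecture 2]{D}, and that the same holds in several variables \cite[Section 7]{D}. He considered the semicircular case, took the smoothness of the moment map as a hypothesis, and asked how far the analogy with classical Hessian manifolds extends.

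A free Bakry--\'Emery theory has since been developed by Diez \cite{D2,D3}, by Chandra, Gordina and Peev \cite{CGP}, and by Diez and Wirth \cite{DW}. These works concern the flat metric. There the curvature is the Hessian of the potential, through Dabrowski's commutation formula \cite{Dab}, and the curvature bound is the modulus of convexity. They do not cover the Hessian metric, which contributes curvature of its own.

\bigbreak
Our purpose is to prove the conjecture and to show that it cannot be strengthened. For centered free Gibbs measures on the line with a smooth uniformly convex potential, we first prove that the moment map is smooth on the support (Proposition \ref{reg}). We then compute the curvature exactly (Theorem \ref{bochner}): it is $1/2$ plus two non-negative terms. It follows that the semigroup satisfies
\begin{equation}\label{GC}
\Gamma(P_tf)^{p/2}\leq e^{-pKt}\,(P_t\otimes P_t)\big(\Gamma(f)^{p/2}\big)
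\end{equation}
with $K=1/2$ for all $2\leq p<\infty$. We also obtain a modified logarithmic Sobolev inequality, weighted by the free moment Stein kernel, whose constant does not depend on the potential. A family of polynomial moment maps shows that $1/2$ cannot be increased, for any of these exponents (Theorem \ref{sharp}).

For a classical diffusion, Bakry \cite{Ba} showed that the gradient commutation with $p=2$ implies the one with $p=1$, with the same $K$; see \cite[Theorem 3.2.4]{BGL}. Here the analogy ends. For every $1\leq p<2$, no constant $K$, however negative, makes \eqref{GC} true for all potentials in our class (Theorem \ref{below}). For $p=1$, the validity of \eqref{GC} with some $K\in\R$ characterizes the semicircular laws (Theorem \ref{rigid}).

In Section \ref{multi} we prove the bound $\Gamma_2\geq\frac12\Gamma$, and its optimality, in $n$ variables (Theorem \ref{multithm}). There the moment map is assumed to be given as a convergent power series with a positive invertible Hessian, and the Laplacian is the generator of the associated Dirichlet form.

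\section{Definitions and Notations}

We write divided differences with brackets:
\[
f[x,y]=\J f(x,y)=\frac{f(x)-f(y)}{x-y},\qquad f[x,y,z]=\frac{f[x,y]-f[y,z]}{x-z},
\]
and so on. They are symmetric, and smooth when $f$ is smooth. Smooth means $\mathcal C^\infty$, up to the endpoints on a compact interval. Test functions on the line are real. We denote by $\eta$ the semicircular law on $[-2,2]$, and by $U_n(2\cos\theta)=\sin((n+1)\theta)/\sin\theta$ its orthonormal polynomials.

The free Gibbs measure $\nu_V$ minimizes $-\iint\log|x-y|\,d\nu\,d\nu+\int V\,d\nu$. It is characterized by the Euler--Lagrange conditions: $2\int\log|x-y|\,d\nu_V(y)-V(x)$ is at most a constant quasi-everywhere, with equality $\nu_V$-a.e.\ \cite[Chapter I]{ST}. We call a probability measure \emph{regular} if its support is an interval $[y_-,y_+]$ and its density is $\sqrt{(y-y_-)(y_+-y)}$ times a smooth positive function. If $V$ is smooth and $\inf V''>0$, then $\nu_V$ is regular and
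\begin{equation}\label{EL}
2\,\pv\frac{d\nu_V(z)}{x-z}=V'(x)\qquad\text{on }\supp\nu_V;
\end{equation}
see \cite[Chapter IV]{ST} and \cite{LP}. Conversely, a regular measure satisfying \eqref{EL} for such a $V$ equals $\nu_V$. Indeed, the function in the Euler--Lagrange conditions is then $\mathcal C^1$, constant on the support and concave outside it.

\begin{definition}
A potential $u:\R\to\R$ is \emph{admissible} if it is smooth, $\inf u''>0$, and $\mu:=\nu_u$ is centered.
\end{definition}

\begin{theorem}[Bahr and Boschert, Theorem 2.5 in \cite{BB}]\label{BBthm}
Let $\mu\neq\delta_0$ be a centered probability measure with finite variance. There is a convex lower semi-continuous function $\varphi$, the free moment map, such that $\mu=\varphi'_\sharp\nu_\varphi$. The measure $\nu_\varphi$ is absolutely continuous and compactly supported. Up to translation, it is the unique minimizer, among probability measures with finite variance, of
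\[
\mathcal F(\nu)=-\iint\log|x-y|\,d\nu\,d\nu+\sup_\pi\int xy\,d\pi,
\]
where $\pi$ runs over the couplings of $\nu$ and $\mu$.
\end{theorem}

Until Section \ref{multi}, $u$ is admissible and
\[
\nu=\nu_\varphi,\qquad I=\supp\nu,\qquad T=\varphi',\qquad w=u'\circ T.
\]
Proposition \ref{reg} below shows that the following operators preserve smoothness.

\begin{definition}[Diez, Section 4 in \cite{D}]\label{ops}
For $f,h\in\mathcal C^\infty(I)$, set
\begin{gather*}
\Lap f(x)=2\int\frac{f[x,x,z]}{T[x,z]}\,d\nu(z)-w(x)f'(x),\qquad
\Gamma(f,h)(x,y)=\frac{f[x,y]\,h[x,y]}{T[x,y]},\\
\Gamma_2(f)=\tfrac12\Lap^{\otimes2}\Gamma(f)-\Gamma(f,\Lap f),
\end{gather*}
where $\Gamma(f)=\Gamma(f,f)$ and $\Lap^{\otimes2}=\Lap\otimes\id+\id\otimes\Lap$.
\end{definition}

\begin{remark}
This is Definition 7 of \cite{D}, with a misprinted outer $\Gamma_\varphi$ removed. We do not use the relation $\J\Lap=(\Lap^{\otimes2}-\J T)\J$ stated after it. Tested on $f(x)=x$, that relation forces $u''=1$ on $\supp\mu$.
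\end{remark}

\begin{definition}
Let $P_t=e^{t\Lap}$ (see Lemma \ref{semigroup}). For $1\leq p<\infty$, let $K_p(u)$ be the supremum of the real numbers $K$ such that \eqref{GC} holds on $I^2$ for all $t\geq0$ and $f\in\mathcal C^\infty(I)$. If there is none, $K_p(u)=-\infty$.
\end{definition}

\section{Regularity of the free moment map and of its semigroup}

We use two theorems on conjugate functions on the circle \cite{Z}. Conjugation is bounded on $L^4$ (M.~Riesz), and on the H\"older spaces $\mathcal C^s$ for non-integer $s>0$ (Privalov).

\begin{proposition}\label{reg}
If $u$ is admissible, then $\nu$ is regular, $T\in\mathcal C^\infty(I)$, and $T'>0$ on $I$. Moreover, on $I$,
\begin{equation}\label{two}
T(x)=2\,\pv\frac{d\nu(z)}{x-z},\qquad w(x)=2\,\pv\frac{d\nu(z)}{T(x)-T(z)}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the support.} Let $Y$ be the quantile function of $\mu$. It belongs to $\mathcal C^{2/3}[0,1]$. We have $T(x)=Y(\nu(-\infty,x])$ for $\nu$-a.e.\ $x$, and we use this continuous version of $T$. Differentiating $\mathcal F((\id+\varepsilon f)_\sharp\nu)$ at $\varepsilon=0$ gives
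\begin{equation}\label{SD}
\int Tf\,d\nu=\iint f[x,y]\,d\nu(x)\,d\nu(y),\qquad f\in\mathcal C^1(\R).
\end{equation}
The Cauchy transform $G(\zeta)=\int(\zeta-x)^{-1}d\nu(x)$ therefore satisfies
\begin{equation}\label{Gsq}
G(\zeta)^2=\int\frac{T(x)}{\zeta-x}\,d\nu(x).
\end{equation}
Taking imaginary parts gives $2|\operatorname{Re}G|\leq\|T\|_\infty$ off the real axis. Hence $U(x)=2\int\log|x-y|\,d\nu(y)$ is Lipschitz, with derivative $2\operatorname{Re}G(x+i0)$ a.e.

Suppose that $I$ has a gap. As $\nu$ has no atoms, the endpoints of the gap are interior to the convex hull of $I$, where $\varphi$ is continuous. The function $U-\varphi$ equals the Euler--Lagrange constant at both endpoints and is strictly concave between them, which contradicts the Euler--Lagrange inequality. So, after a translation, $I=[-R,R]$. In its interior $U-\varphi$ is constant, and $2\operatorname{Re}G(x+i0)=T(x)$ a.e.

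\emph{Step 2: a H\"older estimate.} Let $\rho$ be the density of $\nu$. Put $\widetilde T(\theta)=T(-R\cos\theta)$, and let $h$ be the odd $2\pi$-periodic function equal to $2\pi\rho(-R\cos\theta)$ on $(0,\pi)$. The function
\[
\zeta\mapsto-2G\big(-\tfrac R2(\zeta+\zeta^{-1})\big)=\tfrac4R\zeta+O(\zeta^2)
\]
is holomorphic in the unit disc, has bounded real part, and has boundary values $-\widetilde T+ih$. Thus $h$ is the conjugate function of $-\widetilde T$. Let $\omega$ be the arcsine law of $I$. The integral formula for conjugate functions and the first Taylor coefficient give
\begin{equation}\label{density}
\rho(x)=\frac{\sqrt{R^2-x^2}}{2\pi}\,m(x),\quad m(x)=\int T[x,y]\,d\omega(y),\quad\int yT(y)\,d\omega(y)=2.
\end{equation}
Since $T[x,y]\geq0$, we have $2=\int y(y-x)T[x,y]\,d\omega(y)\leq2R^2m(x)$, that is,
\begin{equation}\label{mlower}
m\geq R^{-2}.
\end{equation}
On $[0,\pi]$ we have $\widetilde T=Y\circ\Phi$, where $\Phi(\theta)=\frac R{2\pi}\int_0^\theta h(s)\sin s\,ds$. As $h\in L^4$, we get in turn $\Phi\in\mathcal C^{3/4}$, $\widetilde T\in\mathcal C^{1/2}$ and $h\in\mathcal C^{1/2}$. We record that the resulting bound on $\|\rho\|_\infty$ depends only on upper bounds for $R$ and $\|Y\|_{\mathcal C^{2/3}}$.

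\emph{Step 3: bootstrap.} We work on $|\theta|\leq3\pi/4$; the other edge is treated in the same way. As $\mu$ is regular, $Y(s)=q(s^{2/3})$ with $q$ smooth and $q'>0$ on $[0,1)$. Set
\[
j(\theta)=\frac R{2\pi}\frac{h(\theta)\sin\theta}{\theta^2},\qquad v(\theta)=\frac{\Phi(\theta)}{\theta^3}=\int_0^1s^2j(s\theta)\,ds.
\]
Then $\theta v'=j-3v$, and $v\geq c>0$ by \eqref{mlower}. From $\widetilde T=q(\theta^2v^{2/3})$ we get, for $\theta\neq0$,
\[
\widetilde T'=hB,\qquad B=\frac R{3\pi}\,q'(\theta^2v^{2/3})\,v^{-1/3}\,\frac{\sin\theta}\theta.
\]
Since $|h|\leq C|\theta|^{1/2}$, we have $|B|\leq C$ and $|B'|\leq C(1+|v'|)\leq C|\theta|^{-3/2}$. For $0<\theta<\theta+\delta$ it follows that
\[
|hB(\theta+\delta)-hB(\theta)|\leq C\delta^{1/2}+C\min(\theta^{1/2},\delta/\theta)\leq C\delta^{1/3}.
\]
So $\widetilde T\in\mathcal C^{4/3}$ on the circle.

Assume now that $\widetilde T\in\mathcal C^s$ for a non-integer $s>1$. Then $h\in\mathcal C^s$, so $h/\theta$, $j$, $v$ and $\theta v'$ belong to $\mathcal C^{s-1}$. So do $B$ and $\theta B'$, because $B$ is a smooth function of $(\theta,v)$. Hence $\widetilde T''=h'B+(h/\theta)(\theta B')\in\mathcal C^{s-1}$, and $\widetilde T\in\mathcal C^{s+1}$.

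By induction $\widetilde T$ and $h$ are smooth. They are respectively even and odd, so $T$ and $m$ are smooth on $I$. In the interior, $T'$ is a quotient of positive densities. At the left edge, $T'(-R)=2q'(0)v(0)^{2/3}/R>0$, and similarly at $R$. The first identity in \eqref{two} now follows from Step 1, and the second is \eqref{EL} for $\mu$ after a smooth change of variable.
\end{proof}

\begin{remark}\label{unique}
Let $\nu_1$ be regular and let $T_1$ be smooth with $T_1'>0$. Suppose that they satisfy the first identity in \eqref{two} and that $(T_1)_\sharp\nu_1=\mu$. Then $(\nu_1,T_1)$ is a translate of $(\nu,T)$. Indeed, this pair satisfies \eqref{SD}, so with $S=T^{-1}\circ T_1$,
\[
\mathcal F(\nu)-\mathcal F(\nu_1)=\iint\big(S[x,y]-1-\log S[x,y]\big)\,d\nu_1\,d\nu_1\geq0.
\]
\end{remark}

By \eqref{two}, $\Lap$ is the generator of a jump process:
\begin{equation}\label{jump}
\begin{gathered}
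\Lap f(x)=2\,\pv k(x,z)\big(f(z)-f(x)\big)\,d\nu(z),\\
k(x,z)=\frac1{(x-z)(T(x)-T(z))}.
\end{gathered}
\end{equation}
As $k$ is symmetric, $-\int f\,\Lap h\,d\nu=\iint\Gamma(f,h)\,d\nu^{\otimes2}=:\mathcal E(f,h)$.

\begin{lemma}\label{semigroup}
The closure of $\Lap$ generates a symmetric Markov semigroup $P_t$ on $L^2(\nu)$. The semigroups $P_t$ and $P_t\otimes P_t$ preserve $\mathcal C^\infty(I)$ and $\mathcal C^\infty(I^2)$. They are differentiable in $t\geq0$ on these spaces, with generators $\Lap$ and $\Lap^{\otimes2}$.
\end{lemma}

\begin{proof}
Dilating $\nu$ and $\mu$ by inverse factors leaves $k$ unchanged, so we take $R=2$. Let $\Lap_0$ be the free Ornstein--Uhlenbeck operator, which corresponds to $T=\id$. We have $\Lap_0U_n=-nU_n$ and $\J U_n=\sum_{i+j=n-1}U_i\otimes U_j$; see \cite{HP}. Let $H^s$ be the space of series $\sum f_nU_n$ with $\sum(1+n)^{2s}f_n^2<\infty$. The map $f\mapsto f(2\cos\theta)\sin\theta$ identifies it with the odd part of the Sobolev space of the circle. So smooth functions act boundedly on $H^s$ by multiplication, and $\bigcap_sH^s=\mathcal C^\infty(I)$.

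Write $m(z)/T[x,z]=M_0(x)+(z-x)M_1(x)+(z-x)^2M_2(x,z)$, with $M_i$ smooth and $M_0>0$. By \eqref{jump},
\[
\Lap f=M_0\,\Lap_0f+2M_1\int f[\cdot,z]\,d\eta(z)+2\int\big(f(z)-f\big)M_2(\cdot,z)\,d\eta(z).
\]
The first integral maps $U_n$ to $U_{n-1}$. Hence $\Lap-M_0\Lap_0$ is bounded on each $H^s$, and $f,\Lap f\in H^s$ implies $f\in H^{s+1}$.

The form $\mathcal E(f,f)$ is comparable to $\sum nf_n^2$, and it decreases under contractions of $f$. Its closure is thus a Dirichlet form with domain $H^{1/2}$. By the preceding paragraph, the $l$-th power of its generator has domain $H^l$. So $P_t$ is strongly continuous on each $H^l$, and $P_t\otimes P_t$ on each $H^l\otimes H^l$. The intersection of the latter spaces is $\mathcal C^\infty(I^2)$.
\end{proof}

\section{A free Bochner formula and the lower bound $1/2$}

In Kolesnikov's formula \cite{Ko}, the curvature is the sum of half the Hessians of the source and target potentials and of a square in the third derivatives of $\varphi$. In the free case this square is replaced by an average of
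\[
Q(x,y,z)=\frac{T[x,y,z]^2}{T[x,y]\,T[x,z]\,T[y,z]}\geq0.
\]

\begin{theorem}[Free Bochner formula]\label{bochner}
Let $u$ be admissible and set
\[
\kappa(x,y)=\frac12+\frac12w[x,y]+\frac12\int Q(x,y,z)\,d\nu(z).
\]
For all $f\in\mathcal C^\infty(I)$ we have, at every $(x,y)\in I^2$,
\begin{equation}\label{boch}
\Gamma_2(f)=\kappa\,\Gamma(f)+2\int\Big(f[x,y,z]-\frac{f[x,y]\,T[x,y,z]}{2\,T[x,y]}\Big)^2\frac{d\nu(z)}{T[x,z]\,T[y,z]}.
\end{equation}
The number $\kappa(x,y)$ is the best constant $K$ in $\Gamma_2\geq K\Gamma$ at $(x,y)$, and $\kappa>1/2$ on $I^2$. In particular, Conjecture 2 of \cite{D} holds.
\end{theorem}

\begin{proof}
By continuity we may take $x\neq y$ in the interior of $I$. Put $a=k(x,z)$, $b=k(y,z)$, $k_0=k(x,y)$ and
\[
\delta=f(y)-f(x),\qquad v=f(z)-\tfrac12\big(f(x)+f(y)\big).
\]
Then $\Gamma(f)(x,y)=k_0\delta^2$, and \eqref{jump} gives
\begin{align*}
\tfrac12\Lap^{\otimes2}\Gamma(f)&=\pv\Big(ab\big(2v^2+\tfrac12\delta^2\big)-(a+b)k_0\delta^2\Big)d\nu(z),\\
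\Gamma(f,\Lap f)&=\pv\Big(2k_0(b-a)\delta v-(a+b)k_0\delta^2\Big)d\nu(z).
\end{align*}
Introduce the two affine coordinates
\[
\xi=\frac{z-x}{y-x},\qquad\zeta=\frac{T(z)-T(x)}{T(y)-T(x)}.
\]
We have $k_0/a=\xi\zeta$ and $k_0/b=(1-\xi)(1-\zeta)$, so $k_0(a-b)=ab(1-\xi-\zeta)$. Subtracting and completing the square,
\begin{equation}\label{square}
\Gamma_2(f)=\pv\Big(2ab\big(v+\tfrac\delta2(1-\xi-\zeta)\big)^2+\tfrac12ab\,\delta^2\big(1-(1-\xi-\zeta)^2\big)\Big)d\nu(z).
\end{equation}
Newton's interpolation formula gives
\begin{gather*}
f(z)-f(x)-\delta\xi=(z-x)(z-y)f[x,y,z],\\
\zeta-\xi=\frac{(z-x)(z-y)\,T[x,y,z]}{T(y)-T(x)}.
\end{gather*}
Since $v+\frac\delta2(1-\xi-\zeta)=f(z)-f(x)-\delta\xi-\frac\delta2(\zeta-\xi)$, the first term of \eqref{square} is the integral in \eqref{boch}.

For the second term, we use
\[
1-(1-\xi-\zeta)^2=2\zeta(1-\zeta)+2\xi(1-\xi)+(\zeta-\xi)^2
\]
and $ab(\zeta-\xi)^2=k_0Q$. This term is therefore
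\[
k_0\delta^2\ \pv\Big(\frac{k_0}{\xi(1-\xi)}+\frac{k_0}{\zeta(1-\zeta)}+\frac Q2\Big)d\nu(z).
\]
Now
\begin{align*}
\frac{k_0}{\xi(1-\xi)}&=\frac1{T(y)-T(x)}\Big(\frac1{y-z}-\frac1{x-z}\Big),\\
\frac{k_0}{\zeta(1-\zeta)}&=\frac1{y-x}\Big(\frac1{T(y)-T(z)}-\frac1{T(x)-T(z)}\Big).
\end{align*}
By \eqref{two}, their integrals are $1/2$ and $w[x,y]/2$. This proves \eqref{boch}.

For fixed $(x,y)$, the function $f(z)=T(z)+T[x,y]\,z$ has $\Gamma(f)(x,y)>0$ and makes the integral in \eqref{boch} vanish. So $\kappa(x,y)$ is the best constant. Finally, $w'=u''(T)T'>0$.
\end{proof}

\begin{corollary}\label{comm}
For admissible $u$ and $2\leq p<\infty$, we have $K_p(u)\geq\min\kappa>1/2$.
\end{corollary}

\begin{proof}
Let $K=\min\kappa$. The derivative of $s\mapsto e^{-2Ks}(P_s\otimes P_s)\Gamma(P_{t-s}f)$ is
\[
2e^{-2Ks}(P_s\otimes P_s)(\Gamma_2-K\Gamma)(P_{t-s}f)\geq0.
\]
This gives \eqref{GC} for $p=2$. Jensen's inequality gives it for $p>2$.
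\end{proof}

The free moment Stein kernel of $\mu$ is $A=1/\J(T^{-1})$ \cite[Theorem 4]{D}. The next statement is an entropic companion to the weighted Poincar\'e inequality of \cite[Section 6]{D}. Its proof is the logarithmic mean argument from the theory of entropic curvature \cite{EM,MWZ}, used for the flat free metric in \cite{CGP,DW}.

\begin{corollary}\label{mlsi}
For admissible $u$ and every smooth $f>0$ on $\supp\mu$,
\[
\Ent_\mu(f)\leq\iint A\cdot\J f\cdot\J(\log f)\,d\mu^{\otimes2}.
\]
\end{corollary}

\begin{proof}
Let $f_t=P_t(f\circ T)$, and let $\ell_t(x,y)$ be the logarithmic mean of $f_t(x)$ and $f_t(y)$. Put
\[
\mathcal I_t=\mathcal E(f_t,\log f_t)=\iint\ell_t\,\Gamma(\log f_t)\,d\nu^{\otimes2}.
\]
The right-hand side of the claim is $\mathcal I_0$. By concavity, $(P_t\otimes P_t)\ell_0\leq\ell_t$. Symmetry, the Cauchy--Schwarz inequality and Corollary \ref{comm} give
\[
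\mathcal I_t^2=\mathcal E(f_0,P_t\log f_t)^2\leq\mathcal I_0\iint\ell_0\,\Gamma(P_t\log f_t)\,d\nu^{\otimes2}\leq e^{-t}\,\mathcal I_0\,\mathcal I_t.
\]
Only constants have zero energy, so $f_t$ converges boundedly in $L^2$ to its mean. Hence $\Ent_\mu(f)=\int_0^\infty\mathcal I_t\,dt\leq\mathcal I_0$.
\end{proof}

\section{Optimality of the constant}

Our upper bounds on $K_p$ come from the test function $f(x)=x$. For $r>0$, set
\[
\Theta_p(r)=\frac r{(r-1)^2}\Big(r-1-\frac{r^{p/2}-1}{p/2}\Big),\qquad\Theta_p(1)=\frac{2-p}4.
\]
This function is continuous, and $\Theta_2=0$. For $p<2$, it is non-negative and tends to $1$ as $r\to\infty$.

\begin{lemma}\label{test}
Let $u$ be admissible and $1\leq p<\infty$. Write $g=T[x,y]$, $g_1=T[x,z]$ and $g_2=T[y,z]$. For all $(x,y)\in I^2$,
\begin{equation}\label{kp}
K_p(u)\leq\kappa_p(x,y):=\frac{1+w[x,y]}2+\int Q\,\Big(1-\Theta_p\Big(\frac g{g_1}\Big)-\Theta_p\Big(\frac g{g_2}\Big)\Big)d\nu(z).
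\end{equation}
Moreover, $\Gamma_2(\id)=\kappa_2\,\Gamma(\id)$.
\end{lemma}

\begin{proof}
The last assertion is \eqref{boch} for $f=\id$. Let $\sigma=p/2$, and take $x\neq y$ interior, with $a,b$ as above. We have $\Gamma(\id)=1/g$ and $\Lap\id=-w$. Differentiating \eqref{GC} at $t=0$ gives
\begin{align*}
K&\leq w[x,y]+\frac{g^\sigma}{2\sigma}\Lap^{\otimes2}(g^{-\sigma})\\
&=w[x,y]+\pv\Big(a\,\frac{(g/g_2)^\sigma-1}\sigma+b\,\frac{(g/g_1)^\sigma-1}\sigma\Big)d\nu(z).
\end{align*}
For $\sigma=1$ the right-hand side is $\Gamma_2(\id)/\Gamma(\id)=\kappa_2$. Since $g-g_2=(x-z)T[x,y,z]$, we have $a(g/g_2-1)^2=Qg/g_2$, and likewise $b(g/g_1-1)^2=Qg/g_1$. So the right-hand side differs from its value at $\sigma=1$ by $-\int Q\,(\Theta_p(g/g_1)+\Theta_p(g/g_2))\,d\nu$. The general case follows by continuity.
\end{proof}

To make $\kappa$ close to $1/2$, the map $T$ must be almost affine while $u''$ almost vanishes somewhere. A monomial of high degree achieves both.

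\begin{theorem}\label{sharp}
For all large odd $N$, there is an even admissible potential $u_N$ whose free moment map has the form $\alpha_Nx^2/2+\beta_Nx^{N+1}$, with $\alpha_N,\beta_N>0$, such that
\[
\min\kappa\leq\tfrac12+O(N^{-1/2}),\qquad\min\kappa_p\leq\tfrac12+O_p(N^{-1/2}).
\]
Consequently, $1/2$ is the best constant in $\Gamma_2\geq K\Gamma$ over all admissible potentials, and $\inf_uK_p(u)=1/2$ for every $2\leq p<\infty$.
\end{theorem}

\begin{proof}
Let $I=[-2,2]$, with arcsine law $\omega$. Let $0\leq\lambda\leq\Lambda$, where $\Lambda$ is an absolute constant chosen below. Set
\[
r(x)=2\lambda N^{-3/2}(x/2)^N,\qquad\alpha=1-\tfrac12\int yr(y)\,d\omega(y),\qquad T(x)=\alpha x+r(x).
\]
Define $m(x)=\int T[x,y]\,d\omega(y)$ and $\nu=m\eta$. On $I$ we have $0\leq r'\leq r'(2)=\lambda N^{-1/2}$. So, for $N$ large in terms of $\Lambda$, both $T[x,y]$ and $m$ lie in $[1/2,2]$.

Write $T(2\cos\theta)=2\sum_{n\geq1}t_n\cos n\theta$. The choice of $\alpha$ gives $t_1=1$, and $m=\sum t_nU_{n-1}$. Since $2\,\pv U_{n-1}(z)(2\cos\theta-z)^{-1}d\eta(z)=2\cos n\theta$, the measure $\nu$ is a regular probability measure satisfying the first identity in \eqref{two}. Define $w$ by the second one. Subtracting the first identity from $T'$ times the second yields the free K\"ahler--Einstein equation of \cite{D}:
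\begin{equation}\label{KE}
w(x)T'(x)=T(x)+2\int\frac{T[x,x,z]}{T[x,z]}\,d\nu(z).
\end{equation}
Thus $w$ is odd and smooth, depends continuously on $\lambda$ in $\mathcal C^1(I)$, and equals $\id$ for $\lambda=0$.

We differentiate \eqref{KE} at $x=2$. There the integral defining $w$ converges absolutely, and $T[2,2,2,z]=(\frac12T''(2)-T[2,2,z])/(2-z)$. The terms containing $T''(2)$ cancel, and we are left with
\[
(w'(2)-1)\,T'(2)=-4\int\frac{T[2,2,z]}{(2-z)\,T[2,z]}\,d\nu(z)-2\int\frac{T[2,2,z]^2}{T[2,z]^2}\,d\nu(z).
\]
Here $T[2,2,z]=(r'(2)-r[2,z])/(2-z)\geq0$. For $0\leq z\leq2-4/N$, we have $r[2,z]\leq r(2)/(2-z)\leq r'(2)/2$. Hence
\[
w'(2)\leq1-c\lambda N^{-1/2}\int_{4/N}^2s^{-3/2}ds\leq1-c_0\lambda,
\]
with absolute constants $c,c_0>0$. Take $\Lambda=2/c_0$. Then $\min_Iw'$ equals $1$ at $\lambda=0$ and is negative at $\lambda=\Lambda$. We fix $\lambda\in(0,\Lambda)$ such that $\min_Iw'=1/N$, and we let $x_N$ be a point where the minimum is attained.

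The odd function $w\circ T^{-1}$ is smooth on $T(I)$ and has a positive derivative. It is therefore the restriction of $u_N'$ for some even, smooth, uniformly convex $u_N$. By the converse to \eqref{EL}, $T_\sharp\nu=\nu_{u_N}$. By Remark \ref{unique}, a primitive of $T$ is its free moment map.

It remains to bound $Q$. The polynomial $T[x,y,z]=r[x,y,z]$ has non-negative coefficients, so on $I^3$
\[
|T[x,y,z]|\leq r[2,2,|z|]\leq\Lambda\min\Big(N^{1/2},\frac{N^{-1/2}}{2-|z|}\Big).
\]
The density of $\nu$ is at most $C\sqrt{2-|z|}$. Thus $\int Q\,d\nu(z)\leq CN^{-1/2}$, uniformly in $(x,y)$. Since $\Theta_p$ is bounded on $[1/4,4]$, evaluating $\kappa$ and $\kappa_p$ at $(x_N,x_N)$ gives the two estimates. The consequences follow from Theorem \ref{bochner}, Corollary \ref{comm} and Lemma \ref{test}.
\end{proof}

\section{Failure of self-improvement}

We now go below the exponent $2$. The examples approach the arcsine law, whose hard edges make $T$ very flat near the ends of $I$. For $0<\varepsilon\leq1$, put $b_\varepsilon=\sqrt{1+2\varepsilon}/(1+\varepsilon)<1$. Let $u_\varepsilon$ be an even, smooth, uniformly convex function equal to $-\varepsilon\log(1-y^2)$ on $[-b_\varepsilon,b_\varepsilon]$. Its free Gibbs measure is
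\begin{equation}\label{jacobi}
d\mu_\varepsilon(y)=\frac{(1+\varepsilon)\sqrt{b_\varepsilon^2-y^2}}{\pi(1-y^2)}\,dy,\qquad|y|\leq b_\varepsilon.
\end{equation}
Indeed, this measure has Cauchy transform $\big(\varepsilon\zeta-(1+\varepsilon)\sqrt{\zeta^2-b_\varepsilon^2}\big)/(1-\zeta^2)$, so \eqref{EL} holds.

\begin{theorem}\label{below}
For every $1\leq p<2$, we have $K_p(u_\varepsilon)\to-\infty$ as $\varepsilon\to0$. Hence, with the infimum taken over admissible potentials,
\[
\inf_uK_p(u)=\begin{cases}1/2&\text{if }2\leq p<\infty,\\-\infty&\text{if }1\leq p<2.\end{cases}
\]
\end{theorem}

\begin{proof}
Throughout, $\varepsilon$ is small and the constants $c,C>0$ depend only on $p$. By uniqueness, $\nu$ is symmetric on $I=[-R,R]$ and $T$ is odd. Let $X$ and $Y$ be the quantile functions of $\nu$ and $\mu_\varepsilon$, so that $T\circ X=Y$. By \eqref{jacobi}, $\|Y\|_{\mathcal C^{2/3}}\leq C$, and $Y(s)\to-\cos\pi s$ uniformly as $\varepsilon\to0$.

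\emph{Step 1: uniform bounds.} Since $|T|\leq1$, \eqref{density} gives $R\geq2$. By \eqref{mlower}, $\nu[R/2,R]\geq c$. As $xT(x)\geq0$, \eqref{SD} gives
\[
1=\int xT(x)\,d\nu(x)\geq\frac R2\int_{1-c}^1Y(s)\,ds,
\]
so $R\leq C$. Step 2 of Proposition \ref{reg} now gives $\rho\leq C$. Together with \eqref{mlower}, this yields
\begin{equation}\label{quant}
c|r-s|\leq|X(r)-X(s)|\leq C|r-s|^{2/3}.
\end{equation}
Taking real parts of the boundary values in \eqref{Gsq}, we also find
\begin{equation}\label{mean}
\int T[x,z]\,d\nu(z)=\tfrac14T(x)^2+\pi^2\rho(x)^2\leq C.
\end{equation}

\emph{Step 2: a pointwise bound.} Let $\delta\leq1/4$ be a small constant and let $0<s<\delta/2$. We apply Lemma \ref{test} at $x=X(s)$ and $y=-x$. The integrand $E(z)$ in \eqref{kp} is then even, so we consider $z=X(r)$ with $0\leq r\leq1/2$. By \eqref{quant}, the three quantities
\[
g=\frac{Y(s)}{X(s)},\qquad g_2=\frac{Y(s)+Y(r)}{X(s)+X(r)},\qquad k(x,y)=\frac1{4X(s)Y(s)}
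\]
lie in $[c,C]$, and $|g-g_2|\leq C\delta^{2/3}$ when $r\leq\delta$. These constants do not depend on $\delta$. Moreover,
\[
Q=k(x,y)\,\frac{(g_1-g_2)^2}{g_1g_2}.
\]
Let $\beta=\Theta_p(1)/4>0$. Fix $\delta$ so that $\Theta_p(g/g_2)\geq2\beta$ for $r\leq\delta$. For $r>\delta$, we have $g_1\geq(Y(\delta)-Y(\delta/2))/R\geq c$. Since $\Theta_p(\infty)=1$, there is a constant $\gamma>0$ such that $g_1\leq\gamma$ implies
\[
r\leq\delta,\qquad g_1\leq g_2/2,\qquad\Theta_p(g/g_1)\geq1-\beta.
\]
If $g_1\leq\gamma$, then $E\leq-\beta Q\leq-c/g_1$. If $g_1>\gamma$, then $E\leq Q\leq C(1+g_1)$. After enlarging $C$, we have in both cases
\[
E\leq C(1+g_1)-c/g_1.
\]

\emph{Step 3: the limit.} Integrate this bound, using \eqref{mean} and the lower bound in \eqref{quant}:
\[
K_p(u_\varepsilon)\leq C+\frac{u_\varepsilon'(Y(s))}{2X(s)}-c\int_s^{1/2}\frac{r-s}{Y(r)-Y(s)}\,dr.
\]
Let $\varepsilon\to0$ with $s$ fixed. The middle term tends to $0$. Fatou's lemma and the inequality $\cos\pi s-\cos\pi r\leq\pi^2r(r-s)$ give
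\[
\limsup_{\varepsilon\to0}K_p(u_\varepsilon)\leq C-c\log\frac1{2s}.
\]
We conclude by letting $s\to0$. The case $p\geq2$ is Theorem \ref{sharp}.
\end{proof}

At $p=1$ no limiting procedure is needed.

\begin{theorem}\label{rigid}
Let $u$ be admissible. If $\mu$ is semicircular, then $K_1(u)=1$. Otherwise $K_1(u)=-\infty$.
\end{theorem}

\begin{proof}
If $\mu$ is semicircular, then $T$ is linear by Remark \ref{unique}, and $\Lap=\Lap_0$ after a dilation. The formula for $\J U_n$ gives $\J P_t=e^{-t}(P_t\otimes P_t)\J$. So \eqref{GC} holds with $p=K=1$, with equality for $f=\id$.

Conversely, suppose that \eqref{GC} holds with $p=1$ and some $K\in\R$. Write $\nabla f=f[x,y]/\sqrt{T[x,y]}$. If $f'>0$ on $I$, then $\Gamma(P_tf)^{1/2}=\nabla P_tf$ for small $t$. Differentiating at $t=0$ gives
\[
\Lap^{\otimes2}\nabla f-\nabla\Lap f\geq K\nabla f.
\]
This inequality is linear in $f$, so it extends to all smooth non-decreasing $f$. Take such an $f$ vanishing near an interior point $x$. We have
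\[
\partial_xk(x,z)=\frac{k(x,z)}{z-x}\Big(1+\frac{T'(x)}{T[x,z]}\Big).
\]
By \eqref{jump}, the inequality at $(x,x)$ therefore reads
\[
-\frac2{\sqrt{T'(x)}}\int k(x,z)\,f[x,z]\,\Big(1-\sqrt{\frac{T'(x)}{T[x,z]}}\Big)^2d\nu(z)\geq0.
\]
Here $f[x,\cdot]\geq0$, and for any $z\neq x$ we can choose $f$ with $f[x,z]>0$. Hence $T[x,z]=T'(x)$ for all $z$, and $T$ is affine. By \eqref{density}, $\nu$ is semicircular, and so is $\mu$.
\end{proof}

\section{The multidimensional case}\label{multi}

Let $X=(X_1,\ldots,X_n)$ be a self-adjoint tuple generating a tracial von Neumann algebra $(M,\tau)$, and let $R_0\geq\max_j\|X_j\|$. For a power series $f=\sum_q\lambda_qq$ in non-commuting variables $t_1,\ldots,t_n$, put $\|f\|_R=\sum_q|\lambda_q|R^{\deg q}$. Let $\A$ be the algebra of series with $\|f\|_R<\infty$ for some $R>R_0$. Let $\A^{(2)}$ be the union of the corresponding projective tensor squares, with
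\[
(a\otimes b)(c\otimes d)=ac\otimes db,\qquad(a\otimes b)^*=a^*\otimes b^*,\qquad(a\otimes b)\sharp H=aHb.
\]
We denote by $\partial_j$ the free difference quotients, by $\D$ the cyclic gradient, and by $\J T=(\partial_jT_i)_{ij}$ the Jacobian. Series are evaluated at $X$ under $\tau$, unless another point is indicated.

Let $\varphi\in\A$ be self-adjoint, and put $T=\D\varphi$, $Y=T(X)$ and $g=\J T$. Let $u$ be a self-adjoint series with $\|u\|_{R'}<\infty$ for some $R'>\max_j\|T_j\|_{R_0}$, and put $W=(\D u)\circ T\in\A^n$.

\medskip\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(H1)] $g$ is invertible in $M_n(\A^{(2)})$, and $g(X)\geq0$ in $M_n(M\bar\otimes M^{op})$.
\item[(H2)] With $\tilde\partial_jh=\sum_i\partial_ih\,(g^{-1})_{ij}$, we have
\[
\tau(T_jh)=\tau\otimes\tau(\partial_jh),\qquad\tau(W_jh)=\tau\otimes\tau(\tilde\partial_jh)
\]
for all polynomials $h$, and hence for all $h\in\A$.
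\end{enumerate}
The first equation in (H2) is the Schwinger--Dyson equation of $X$ for $\varphi$. The $\tilde\partial_j$ are the difference quotients with respect to $Y$. So, when $T$ has a compositional inverse as in \cite[Section 7]{D}, the second equation is the Schwinger--Dyson equation of $Y$ for $u$. Thus (H2) expresses that $\varphi$ is a moment map for the potential $u$.

\begin{definition}
For $f,h\in\A$, set
\begin{gather*}
\Lap f=-\sum_j\tilde\partial_j^*\partial_jf\in\A,\qquad\Gamma(f,h)=\sum_{i,j}\partial_if\,(g^{-1})_{ij}\,(\partial_jh)^*,\\
\Gamma_2(f)=\tfrac12\big(\Lap^{\otimes2}\Gamma(f)-\Gamma(f,\Lap f)-\Gamma(\Lap f,f)\big),
\end{gather*}
where $\tilde\partial_j^*(a\otimes b)=aW_jb-(\id\otimes\tau)(\tilde\partial_ja)\,b-a\,(\tau\otimes\id)(\tilde\partial_jb)$.
\end{definition}

The last expression is Voiculescu's formula for the adjoint \cite[Section 4]{V}. It follows from (H2) and the Leibniz rule, and it gives
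\begin{equation}\label{ibp}
-\tau(h^*\Lap f)=\tau\otimes\tau\big(\Gamma(f,h)\big).
\end{equation}
So $\Lap$ generates the Dirichlet form of the metric $g$, and for $n=1$ we recover Definition \ref{ops}. The multidimensional conjecture is stated informally in \cite{D}, and this is the meaning that we give to it.

\begin{theorem}\label{multithm}
Assume \textup{(H1)} and \textup{(H2)}. For every self-adjoint $f\in\A$, we have in $M\bar\otimes M^{op}$, after evaluation at $X$,
\begin{equation}\label{multiineq}
\Gamma_2(f)\geq\frac12\Gamma(f)+\frac12\sum_{i,j}\partial_if\,\big(\J\D u(Y)\big)_{ij}\,(\partial_jf)^*.
\end{equation}
In particular, $\J\D u(Y)\geq0$ implies $\Gamma_2(f)\geq\frac12\Gamma(f)$. For each $n\geq1$, the constant $1/2$ in this implication is optimal.
\end{theorem}

The proof turns the tensor inequality into a scalar one, to which Kolesnikov's computation \cite{Ko} applies. The use of semicircular elements to represent tensors and Laplacians is a known device; see \cite{Sh,JLS,DW}.

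\begin{proof}
Let $s$ be a standard semicircular element free from $M$, and let $\mathcal N=W^*(M,s)$. Let $S=(S_1,\ldots,S_n)$ be a standard semicircular system free from $\mathcal N$. For tuples in $W^*(\mathcal N,S)$, write $\langle U,U'\rangle=\sum_j\tau(U_jU_j')$. Matrices of tensors act on tuples through $\sharp$. A matrix $K$ of tensors over $\mathcal N$ is determined by $KS$, and
\[
\tr K:=\langle S,KS\rangle=\sum_j\tau\otimes\tau(K_{jj})
\]
is the canonical trace of $M_n(\mathcal N\bar\otimes\mathcal N^{op})$. Let $\mathcal H$ be the space of elements $K\sharp s$, with $K$ in the projective tensor square of $M$. Its elements have trace zero, and its $L^2$-closure carries the standard representation of $M\bar\otimes M^{op}$.

We consider real functions $F(Z)=\tau(P(Z))$, where $P$ is a convergent series whose monomials contain at most two fixed elements of $\mathcal N$. They are analytic on the self-adjoint tuples of $W^*(\mathcal N,S)$ near $X$, and $d$ denotes the Fr\'echet derivative. At $Z\in\mathcal N^n$, the gradient $\nabla F$ lies in $\mathcal N^n$ and the Hessian $\nabla^2F$ is a self-adjoint matrix of tensors over $\mathcal N$. For instance, $\tau(\varphi(Z))$ has gradient $T(Z)$ and Hessian $g(Z)$. Put $\boldsymbol\Gamma(F)=\langle\nabla F,g^{-1}\nabla F\rangle$ and, for $Z\in\mathcal N^n$,
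\[
\mathbf LF=\tr(g^{-1}\nabla^2F)-\langle W,\nabla F\rangle=d^2F[S,g^{-1}S]-dF[W].
\]
Fix a self-adjoint $H\in\mathcal H$, and set
\[
F(Z)=\tau(Hf(Z)),\qquad V=g(X)^{-1}\nabla F(X)\in\mathcal H^n.
\]
Since $\nabla_jF=(\partial_jf)^*\sharp H$, we have $\boldsymbol\Gamma(F)(Z)=\tau\big(H\,\Gamma(f)(Z)\sharp H\big)$.

\emph{Step 1: reduction to scalar functions.} For $h\in\A$ and self-adjoint $Z\in\mathcal N^n$ near $X$, let
\[
\Lap_Zh=E_{\mathcal N}\big(d^2h(Z)[S,g(Z)^{-1}S]\big)-dh(Z)[W(Z)].
\]
We have $E_{\mathcal N}(aS_ibS_jc)=\delta_{ij}\tau(b)ac$ for $a,b,c\in\mathcal N$. Hence $\Lap_Zh$ is given by the same formula as $(\Lap h)(Z)$, except that the traces are evaluated at $Z$ instead of $X$. For $b\in\A$, the derivative of $\tau(b(Z))$ at $X$ along $V$ vanishes, because $db(X)[V]\in\mathcal H$. Therefore
\begin{equation}\label{freeze}
\Lap_Zh-(\Lap h)(Z)=O(\varepsilon^2)\qquad\text{for }Z=X+\varepsilon V.
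\end{equation}
In particular, at $X$,
\[
d(\mathbf LF)[V]=\tau\big(H\,d(\Lap f)[V]\big)=\tau\big(H\,\Gamma(\Lap f,f)\sharp H\big)=\tau\big(H\,\Gamma(f,\Lap f)\sharp H\big).
\]

Next, apply $\mathbf L$ at $X$ to a term $\tau(Ha(Z)Hb(Z))$ of $\boldsymbol\Gamma(F)$. The terms in which both $a$ and $b$ are differentiated are sums of traces $\tau(H_1S_iH_2S_j)$ with $H_1,H_2\in\mathcal H$. These equal $\delta_{ij}\tau(H_1)\tau(H_2)=0$. The other terms give $\tau(H(\Lap a)Hb)+\tau(HaH\Lap b)$. Thus, at $X$,
\begin{equation}\label{scalar}
\tau\big(H\,\Gamma_2(f)\sharp H\big)=\tfrac12\mathbf L\boldsymbol\Gamma(F)-d(\mathbf LF)[V].
\end{equation}

By \eqref{ibp} and (H2), $-\tau(h^*\Lap T_j)=\tau\otimes\tau((\partial_jh)^*)=\tau(h^*T_j)$. So $\Lap T_j+T_j$ vanishes at $X$. Its difference quotients also vanish at $X$, by Voiculescu's formula for $\partial_i^*$. Put $\Psi(Z)=\langle V,T(Z)\rangle$, so that $\mathbf L\Psi(Z)=\langle V,\Lap_ZT\rangle$. Then \eqref{freeze} gives
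\begin{equation}\label{eigen}
d(\mathbf L\Psi)[V]=-\langle V,gV\rangle=-\boldsymbol\Gamma(F)\qquad\text{at }X.
\end{equation}

\emph{Step 2: the scalar computation.} All quantities are now evaluated at $X$. Put
\[
A=\nabla^2F,\quad A'=dA[V],\quad B=dg[V],\quad C=d^2g[V,V],\quad\Omega=\langle dW[V],gV\rangle,
\]
and $(K,K')=\tr(g^{-1}Kg^{-1}K')$. This form is symmetric, and it is non-negative on self-adjoint matrices by (H1). The symmetry of higher Fr\'echet derivatives gives $\nabla^2\Psi=B$ and
\[
\nabla\boldsymbol\Gamma(F)=(2A-B)V,\qquad\nabla^2\boldsymbol\Gamma(F)=2A'-C+2(A-B)g^{-1}(A-B).
\]
Using $d(g^{-1})[V]=-g^{-1}Bg^{-1}$, and \eqref{eigen} for the last line, we obtain
\begin{align*}
\tfrac12\mathbf L\boldsymbol\Gamma(F)&=\tr\big(g^{-1}(A'-\tfrac12C)\big)+(A-B,A-B)-\langle W,(A-\tfrac12B)V\rangle,\\
d(\mathbf LF)[V]&=\tr(g^{-1}A')-(A,B)-\langle W,AV\rangle-\Omega,\\
-\boldsymbol\Gamma(F)&=\tr(g^{-1}C)-(B,B)-\langle W,BV\rangle-\Omega.
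\end{align*}
Subtract the second line from the first and add half of the third. By \eqref{scalar},
\[
\tau\big(H\,\Gamma_2(f)\sharp H\big)=\tfrac12\boldsymbol\Gamma(F)+\tfrac12\Omega+\big(A-\tfrac12B,A-\tfrac12B\big)+\tfrac14(B,B).
\]
By the chain rule, $\Omega=\langle\nabla F,\J\D u(Y)\nabla F\rangle$. This proves \eqref{multiineq} tested on self-adjoint $H$. That is enough, since both sides act on the closure of $\mathcal H$ as self-adjoint operators commuting with $H\mapsto H^*$.

\emph{Step 3: optimality.} Let $T=\alpha x+r$, $\nu$ and $w$ be as in the proof of Theorem \ref{sharp}. Take $R_0=2$ and $R=2+4/N$. Then
\[
\|\J r\|_R=r'(R)=O(N^{-1/2}),\qquad r(R)=O(N^{-3/2}).
\]
For large $N$, $\J T$ is therefore invertible by a Neumann series. In particular $T$ is injective on the disc $|x|<R$, and $w$ is holomorphic there by \eqref{KE}. By Rouch\'e's theorem, the image of this disc contains the disc of radius $\alpha R-r(R)>T(2)=\|T\|_2$. So $T^{-1}$, and $u_N$ restricted to $T(I)$, are given by power series with radius of convergence larger than $\|T\|_2$.

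Let $X_1,\ldots,X_n$ be free with law $\nu$. Let $\varphi$ and $u$ be the sums of the one-variable potentials in $t_1,\ldots,t_n$. The conjugate variables of a free family are those of its members \cite[Section 3]{V}. So (H1) and (H2) hold, and $\J\D u(Y)$ is positive and invertible. On series in $t_1$ alone, our operators are those of Definition \ref{ops}. By Lemma \ref{test},
\[
\Gamma_2(t_1)=\kappa_2(X_1\otimes1,1\otimes X_1)\,\Gamma(t_1).
\]
The function $\kappa_2$ is continuous, $\nu^{\otimes2}$ has support $I^2$, and $\min\kappa_2\to1/2$ as $N\to\infty$. Hence no larger constant is possible.
\end{proof}

\section{Remarks and open questions}

The best constant in Corollary \ref{mlsi} over all admissible potentials lies in $[1/2,1]$. The lower bound comes from $f(y)=1+\varepsilon y$ as $\varepsilon\to0$. We have not determined this constant. Theorem \ref{sharp} does not decide it, since it only exhibits small curvature near one point of $I^2$.

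For the flat metric, Diez and Wirth \cite{DW} also prove Gross's logarithmic Sobolev inequality. For the Hessian metric, the classical theory suggests
\[
\Ent_\mu(f^2)\leq4\iint A\cdot(\J f)^2\,d\mu^{\otimes2}.
\]
We do not know whether this holds for all admissible potentials. By Theorem \ref{rigid}, the usual proof through the $L^1$ gradient commutation is unavailable for every non-semicircular law in this class.

\end{document}
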